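# On Approximating Semidefinite Constraints by Disjunctive Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** For cut problems on $n$ vertices, every valid inequality involving at most $k$ vertices is a *disjunctive cut*. We ask how much of the strength of semidefinite programming these inequalities capture. The answer is governed by $h=\ln n/\ln k$, which is constant when $k=n^\varepsilon$.

For $k\ge(\ln n)^{40}$, they imply *every* homogeneous inequality valid for the semidefinite relaxation of the cut polytope, up to a factor $O(h\ln 2h)$ between its two sides. Underlying this is a geometric theorem for the same range of $k$: an $n$-point metric space whose $k$-point subsets are all Euclidean embeds in Hilbert space with distortion $O(\sqrt{h\ln 2h})$. For $k=n^\varepsilon$, this replaces a logarithmic bound by a constant. Both results are best possible apart from the term $\ln 2h$.

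For fixed $\varepsilon>0$, linear programs of size $\exp(O(n^\varepsilon\ln n))$ therefore certify graph expansion as well as the second eigenvalue does, up to a constant factor, and have integrality gap $O(\sqrt{\ln n})$ for the sparsest cut problem. They also match, up to a constant factor in the loss, the Goemans–Williamson guarantee for nearly bipartite graphs.

**Keywords:** integer programming, disjunctive cuts, semidefinite programming, metric embeddings, max-cut problem, sparsest cut problem

## 1. Introduction

There are two standard ways to strengthen the linear programming relaxation of a cut problem. One is to add cutting planes, such as the *disjunctive cuts* of Balas (1979). The other is to require some matrix to be positive semidefinite (psd), as in Goemans and Williamson (1995) and Arora et al. (2009).

Letchford (2001) sought to explain why disjunctive cuts work well. He showed that many known facets, including the odd bicycle wheel and circulant inequalities for the max-cut problem, come from very small disjunctions. He also called for analytical comparisons between the disjunctive approach and other general frameworks. This paper makes such a comparison with semidefinite programming, treating all homogeneous semidefinite inequalities at once.

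We study the relaxation $P_k$ of the cut polytope given by all valid inequalities on at most $k$ of the $n$ vertices. Each of these follows from a disjunction with $2^{k-1}$ terms. When $k=n^{o(1)}$, the integrality gap for max-cut tends to 2 (Charikar et al., 2009). When $k=n^\varepsilon$, the related relaxation of Sherali and Adams (1990) has a gap bounded away from 2 (Hopkins et al., 2020). Hopkins et al. asked whether linear programs of this subexponential size can match the semidefinite guarantee for nearly bipartite graphs, and whether they can certify expansion as the second eigenvalue does.

We answer both questions positively. Put $h=\ln n/\ln k$. Our main results, which assume $(\ln n)^{40}\le k\le n$, are as follows.

- If every $k$ points of an $n$-point metric space embed isometrically in Euclidean space, then the whole space embeds with distortion $O(\sqrt{h\ln 2h})$ (Theorem 2). The best earlier bound known to us is $O(\ln(n/k))$, due to Charikar et al. (2010).
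- If $a,b\ge0$ and $ax\le bx$ is valid for the semidefinite relaxation, then $ax\le O(h\ln 2h)\,bx$ is valid for $P_k$ (Theorem 3).

Both come from a theorem on matrices whose small principal submatrices are psd (Theorem 1). For the weight left uncut in the max-cut problem, a separate argument gives the factor $17h$ for all $4\le k\le n$ (Theorem 4). A factor of order $h$ is unavoidable in Theorems 3 and 4 when $k\ge\ln n$ (Theorem 5).

Section 2 contains definitions and known tools. The general theorems are proved in Section 3 and applied to particular problems in Section 4. Section 5 gives the lower bound and relates our method to earlier ones. Section 6 lists what remains open.

## 2. Notation and definitions

Let $V$ be a set of $n\ge3$ vertices, with a variable $x_{uv}$ for each pair of distinct vertices. The *cut polytope* is the convex hull of the incidence vectors of cuts. Its usual relaxation $P$ is defined by the triangle inequalities
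$$x_{uv}+x_{uz}+x_{vz}\le2,\qquad x_{uv}-x_{uz}-x_{vz}\le 0 .$$
Let $X(x)$ be the matrix with unit diagonal and off-diagonal entries $1-2x_{uv}$. The *semidefinite relaxation* is $P_{\rm sd}:=\{x: X(x)\text{ is psd}\}$.

For $3\le k\le n$, let $P_k$ consist of the points whose restriction to each set $S$ of $k$ vertices lies in the cut polytope of $S$. One multiplier for each cut of each $S$ gives a linear description of size $\exp(O(k\ln n))$. Throughout, $h:=\ln n/\ln k$.

To see that $P_k$ is defined by disjunctive cuts, choose $z\in S$ and take the disjunction over all 0-1 values of the variables $x_{zv}$, $v\in S\setminus\{z\}$. In each of its $2^{k-1}$ terms, the triangle inequalities force $x$ to be a cut on $S$. It follows that $k-1$ rounds of the single-variable cuts of Balas et al. (1993), called *simple cuts* by Letchford, take $P$ into $P_k$. So does level $k-1$ of the Sherali–Adams hierarchy. Our upper bounds therefore hold for those relaxations too. Note that Letchford reserves the word 'disjunctive' for polynomially many terms, which here means $k=O(\ln n)$. We allow larger $k$.

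A symmetric matrix $X$ is *$r$-local* if its principal submatrices of order at most $r$ are psd. If $x\in P_k$, then $X(x)$ is $k$-local.

A *signed pair* $e$ consists of two distinct vertices $u,v$ and a sign $\sigma_e\in\{-1,1\}$. For a 2-local matrix $X$ we write
$$\rho_u:=\sqrt{X_{uu}},\qquad s_X(e):=\rho_u\rho_v-\sigma_eX_{uv}.$$
Then $0\le s_X(e)\le2\rho_u\rho_v$.

A metric $d$ *embeds with distortion $D$* if there is a map $F$ into Hilbert space with $d(u,v)\le\|F(u)-F(v)\|\le D\,d(u,v)$ for all $u,v$. It is *Euclidean* if one can take $D=1$. Its *aspect ratio* is its largest distance divided by its smallest positive distance.

We will use the following continuous-time *signed walk*. Let $\beta$ be a positive probability vector on a vertex set $U$, and give each signed pair in $U$ a conductance $c_e\ge0$. The walk starts at a vertex drawn from $\beta$, with sign $+1$. When at $u$, it crosses each signed pair $e$ containing $u$ at rate $c_e/\beta_u$, and its sign is then multiplied by $\sigma_e$.

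Let $H_t(u,v)$ be the probability of being at $v$ at time $t$, given a start at $u$. Let $S_t(u,v)$ be the same quantity with each trajectory weighted by its sign. Then $|S_t(u,v)|\le H_t(u,v)$ and
$$S_t=\exp(-tB^{-1}Q),\quad\text{where } B=\operatorname{diag}(\beta),\quad f^TQf=\sum_ec_e(f_u-\sigma_ef_v)^2. \tag{1}$$
In particular, $BS_t$ is symmetric. Given a symmetric matrix $K$ with unit diagonal, define
$$\gamma(t):=\sum_{u,v}\beta_uS_t(u,v)K_{uv}.$$

The next lemma is a form of the 'spider' argument of O'Donnell and Schramm (2019) and Hopkins et al. (2020).

**Lemma 1.** *If $K$ is $r$-local, where $r\ge3$, then*
$$\gamma(2t)\ge\gamma(t)^2-\frac{1-\gamma(t)^2}{r-2}.$$

**Proof:** Put $p=r-1$. Draw $u$ from $\beta$ and run $p$ independent walks from $u$ for time $t$. Let them end at $v_1,\dots,v_p$ with signs $\sigma_1,\dots,\sigma_p$. On these at most $r$ vertices, $K$ is the Gram matrix of unit vectors. The Cauchy–Schwarz inequality gives
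$$\Big(\frac1p\sum_i\sigma_iK_{uv_i}\Big)^2\le\frac1{p^2}\sum_{i,j}\sigma_i\sigma_jK_{v_iv_j}.$$
Since $BS_t$ is symmetric and $S_t^2=S_{2t}$, each term with $i\ne j$ has expectation $\gamma(2t)$. Taking expectations, we get $\gamma(t)^2\le1/p+(1-1/p)\gamma(2t)$, which rearranges to the claim. □

For a probability vector $\pi$ and a function $g\ge0$, let
$$\operatorname{Ent}_\pi(g):=\sum_i\pi_ig_i\ln\frac{g_i}{\sum_j\pi_jg_j}\ \ge0 .$$
We need two results of Gross (1975). For finite Markov chains, see Diaconis and Saloff-Coste (1996).

**Proposition 1** (Gross).

(a) *If $\pi$ is uniform on $\{u,v\}$, then $\operatorname{Ent}_\pi(f^2)\le\frac12(f_u-f_v)^2$.*

(b) *Suppose that $\alpha>0$ and $\alpha\operatorname{Ent}_\beta(f^2)\le\sum_ec_e(f_u-f_v)^2$ for all $f\ge0$. Then $H_t$ has norm at most 1 from $L^2(\beta)$ to $L^q(\beta)$, where $q=1+\exp(4\alpha t)$.*

## 3. From local to global semidefiniteness

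In this section we assume that
$$(\ln n)^{40}\le k\le n, \tag{2}$$
and we put $\Lambda:=250\,h\ln(8h)$. Since $n\ge3$, condition (2) forces $\ln n>200$.

### 3.1. Matrices

**Theorem 1.** *Assume (2), and let $X$ be a $(k-1)$-local matrix of order at most $n$. Then there is a psd matrix $Y$, with the same diagonal as $X$, such that every signed pair $e$ satisfies*
$$\tfrac12\,s_X(e)\ \le\ s_Y(e)\ \le\ \Lambda\big(s_X(e)+\exp(-k^{1/8})\,\rho_u\rho_v\big).$$

The idea is to give weights to the upper bounds and examine the weights which are hardest to satisfy, after subtracting an entropy term. These weights must satisfy a logarithmic Sobolev inequality, since otherwise the problem could be split into two easier ones. The associated walk therefore spreads out quickly. By Lemma 1, it also stays correlated with its starting point. Hence some vertex is correlated with many others, and eliminating that vertex makes progress.

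We use the parameters
$$N:=\lfloor k^{1/7}\rfloor,\quad \tau:=\frac1N,\quad\zeta:=\exp(-N),\quad\Gamma:=\frac{5\ln(8h)}{\ln N},\quad r_0:=16N^3+2 .$$
By (2), we have $N\ge k^{1/8}\ge(\ln n)^5$ and $8h\le\ln n$. Thus $\Gamma\le1$.

For a 2-local matrix $X$, let $\mathcal Y(X)$ be the set of psd matrices $Y$ which have the same diagonal as $X$ and satisfy $s_Y\ge s_X/2$. This set is convex and compact, and it contains the diagonal part of $X$. For weights $b\ge0$ on the signed pairs, define
$$\Phi(X,b):=\min_{Y\in\mathcal Y(X)}\sum_eb_e\sigma_e(X_{uv}-Y_{uv}).$$
Note that $\sigma_e(X_{uv}-Y_{uv})=s_Y(e)-s_X(e)$. Give each signed pair a *conductance* and a *mass*:
$$c_e:=b_e\rho_u\rho_v,\qquad m_e:=b_e(\rho_u\rho_v)^{\tau}\big(s_X(e)+\zeta\rho_u\rho_v\big)^{1-\tau}. \tag{3}$$

If $\rho_u=0$, then row $u$ vanishes in $X$ and in every $Y\in\mathcal Y(X)$. Such vertices contribute nothing and are ignored. On the other vertices put $K_{uv}:=X_{uv}/(\rho_u\rho_v)$. Then $m_e=c_ey^{1-\tau}$, where $y=1-\sigma_eK_{uv}+\zeta\in[\zeta,3]$. On this interval $\frac12\le y^{-\tau}\le3$ and $\zeta\le y^{1-\tau}\le3$. Therefore
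$$\zeta c_e\le m_e\le3c_e,\qquad \tfrac12c_e(1-\sigma_eK_{uv})\le m_e\le3b_e\big(s_X(e)+\zeta\rho_u\rho_v\big). \tag{4}$$

Finally, put
$$|m|:=\sum_em_e,\qquad\Psi(m):=\sum_em_e\ln\frac{|m|}{m_e}.$$
The function $\Psi$ is continuous, positively homogeneous and non-decreasing in each coordinate. There are at most $n^2$ signed pairs, so $0\le\Psi(m)\le2|m|\ln n$.

For fixed $X$, let $G(X)$ be the maximum of $\Phi(X,b)-\Gamma\Psi(m)$ over the simplex of weights $b$ with $|m|=1$. (If fewer than two vertices have $\rho_u>0$, put $G(X)=0$.) By homogeneity,
$$\Phi(X,b)\le\Gamma\Psi(m)+G(X)|m|\qquad\text{for all }b\ge0. \tag{5}$$
Weights attaining the maximum are called *extremal*. For such weights put $\beta_u:=\frac12\sum_{e\ni u}m_e$, which defines a probability vector. Every pair with $c_e>0$ lies in its support.

**Lemma 2.** *If $G(X)>0$ and $b$ is extremal, then every $f\ge0$ satisfies*
$$\frac\Gamma2\operatorname{Ent}_\beta(f^2)\le\sum_ec_e(f_u-f_v)^2 .$$

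**Proof:** For small $\delta>0$, put $\phi_1=\sqrt\delta f$ and $\phi_0=\sqrt{1-\delta f^2}$. For $i=0,1$, define weights $b^i_e=b_e\phi_i(u)\phi_i(v)$. Their masses are $m^i_e=m_e\phi_i(u)\phi_i(v)$. Let $Y^i$ attain $\Phi(X,b^i)$, and set
$$Y_{uv}:=\sum_i\phi_i(u)\phi_i(v)Y^i_{uv},\qquad\theta_e:=\sum_i\phi_i(u)\phi_i(v)\le1 .$$
The matrix $Y$ is psd and has the same diagonal as $X$. Moreover,
$$s_Y(e)=(1-\theta_e)\rho_u\rho_v+\sum_i\phi_i(u)\phi_i(v)s_{Y^i}(e)\ge\tfrac12s_X(e).$$
So $Y\in\mathcal Y(X)$. Using $\sigma_eX_{uv}\le\rho_u\rho_v$, we obtain
$$\Phi(X,b)\le\sum_ec_e(1-\theta_e)+\Phi(X,b^0)+\Phi(X,b^1).$$
The left side equals $\Gamma\Psi(m)+G(X)$. Apply (5) to $b^0$ and $b^1$. Since $|m^0|+|m^1|\le1$ and $G(X)>0$, this gives
$$\Gamma\big(\Psi(m)-\Psi(m^0)-\Psi(m^1)\big)\le\sum_ec_e(1-\theta_e). \tag{6}$$

Let $g_e=(f_u^2+f_v^2)/2$. Coordinatewise, $m^1\le m\cdot\delta g$ and $m^0\le m\cdot(1-\delta g)$. For any $g'\ge0$ we have
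$$\Psi(m\cdot g')=\sum_em_eg'_e\ln(1/m_e)-\operatorname{Ent}_m(g').$$
As $\Psi$ is monotone, the left side of (6) is at least
$$\Gamma\big(\operatorname{Ent}_m(\delta g)+\operatorname{Ent}_m(1-\delta g)\big)\ge\Gamma\delta\operatorname{Ent}_m(g).$$
On the right side,
$$1-\theta_e=\tfrac12\sum_i(\phi_i(u)-\phi_i(v))^2=\tfrac\delta2(f_u-f_v)^2+O(\delta^2).$$
Letting $\delta\to0$, we find that $\operatorname{Ent}_m(g)\le\frac1{2\Gamma}\sum_ec_e(f_u-f_v)^2$.

A vertex with distribution $\beta$ is obtained by drawing $e$ from $m$ and choosing one of its ends uniformly. The chain rule for entropy, Proposition 1(a) and (4) now give
$$\operatorname{Ent}_\beta(f^2)\le\operatorname{Ent}_m(g)+\tfrac12\sum_em_e(f_u-f_v)^2\le\Big(\frac1{2\Gamma}+\frac32\Big)\sum_ec_e(f_u-f_v)^2 .$$
The last factor is at most $2/\Gamma$, because $\Gamma\le1$. □

**Lemma 3.** *If $X$ is $r_0$-local, $G(X)>0$ and $b$ is extremal, then*
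$$\sum_{u,v}\beta_u\beta_vK_{uv}^2\ge N^{-4}.$$

**Proof:** Consider the signed walk on the support of $\beta$ with the conductances (3). We bound $\gamma(T)$ from both sides, where $T:=(\ln N)/10$.

*Lower bound.* By (4), the total jump rate at any vertex is at most $2/\zeta$. Trajectories with two or more jumps by time $t$ thus have probability at most $2t^2/\zeta^2$, and they contribute at most $4t^2/\zeta^2$ to $1-\gamma(t)$. Those with exactly one jump contribute at most
$$2t\sum_ec_e(1-\sigma_eK_{uv})\le4t,$$
again by (4). Put $t_0:=2^{-4N}T$, so that $t_0\le\zeta^2/4$. Then $1-\gamma(t_0)\le5t_0$. Writing $y(t):=-\ln\gamma(t)$, we have $y(t_0)\le6t_0$.

Suppose that $\gamma(t)\ge1/N$. Lemma 1, with $r_0-2=16N^3$ and $1-\gamma(t)^2\le2y(t)$, gives
$$\gamma(2t)\ge\gamma(t)^2\Big(1-\frac{y(t)}{8N}\Big).$$
Since $y(t)/(8N)\le\frac12$, it follows that
$$y(2t)\le2y(t)\Big(1+\frac1{8N}\Big).$$
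By induction on $j\le4N$, the times $t=2^jt_0$ satisfy
$$y(t)\le6t\Big(1+\frac1{8N}\Big)^j\le10t\le\ln N .$$
In particular, $\gamma(T)\ge1/N$.

*Upper bound.* By Lemma 2, Proposition 1(b) applies with $\alpha=\Gamma/2$. At time $T$ it gives $q=1+8h$. The operator $H_T$ is self-adjoint on $L^2(\beta)$, so it also has norm at most 1 from $L^{q/(q-1)}(\beta)$ to $L^2(\beta)$. Apply this to the function which equals $1/\beta_u$ at $u$ and zero elsewhere. We get
$$\sum_v\frac{H_T(u,v)^2}{\beta_v}\le\beta_u^{-2/q}.$$
Hence, by concavity,
$$\sum_{u,v}\frac{\beta_uH_T(u,v)^2}{\beta_v}\le\sum_u\beta_u^{1-2/q}\le n^{2/q}\le k^{1/4}\le N^2 .$$
The Cauchy–Schwarz inequality now yields
$$\frac1N\le\gamma(T)\le\sum_{u,v}\beta_uH_T(u,v)|K_{uv}|\le N\Big(\sum_{u,v}\beta_u\beta_vK_{uv}^2\Big)^{1/2}.\qquad\square$$

**Proof of Theorem 1:** We show by induction on $j\ge0$ that every $(r_0+j)$-local matrix $X$ of order at most $n$ satisfies
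$$G(X)\le G_j:=\exp(N)\Big(1-\frac1{2N^5}\Big)^j. \tag{7}$$
For $j=0$, take $Y$ to be the diagonal part of $X$. By (4), $\Phi(X,b)\le\sum_ec_e\le|m|/\zeta$, as required.

Now let $j\ge1$. We may assume that $G(X)>0$. Let $b$ be extremal. By Lemma 3, there is a vertex $z$ with $\sum_u\beta_uK_{uz}^2\ge N^{-4}$. Put
$$Z_{uv}:=X_{uz}X_{vz}/X_{zz},\qquad X':=X-Z .$$
The matrix $Z$ is psd. Taking Schur complements in principal submatrices containing $z$ shows that $X'$ is $(r_0+j-1)$-local. We mark quantities belonging to $(X',b)$ with a prime.

We have $\rho_u'^2=\rho_u^2(1-K_{uz}^2)$. The Cauchy–Schwarz inequality gives $\rho_u\rho_v\ge\rho'_u\rho'_v+|Z_{uv}|$, and so $s_{X'}\le s_X$.

If $Y'\in\mathcal Y(X')$, then $Y:=Z+Y'$ is psd, has the same diagonal as $X$, and satisfies
$$s_Y-s_X=s_{Y'}-s_{X'}\ge-\tfrac12s_{X'}\ge-\tfrac12s_X .$$
Thus $Y\in\mathcal Y(X)$, and it follows that $\Phi(X,b)\le\Phi(X',b)$.

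Next, (3) gives
$$m'_e\le m_e(1-K_{uz}^2)^{\tau/2}(1-K_{vz}^2)^{\tau/2}\le m_e\Big(1-\frac\tau4\big(K_{uz}^2+K_{vz}^2\big)\Big).$$
Consequently $\Psi(m')\le\Psi(m)$ and
$$|m'|\le1-\frac\tau2\sum_u\beta_uK_{uz}^2\le1-\frac1{2N^5}.$$
By (5) and the induction hypothesis,
$$\Gamma\Psi(m)+G(X)=\Phi(X,b)\le\Gamma\Psi(m')+G_{j-1}|m'|\le\Gamma\Psi(m)+G_j .$$
This proves (7).

Take $j=2N^6$. Then $G_j\le1$ and $r_0+j\le N^7-1\le k-1$. Also, $2\Gamma\ln n\le80h\ln(8h)$. For the matrix in the theorem, (4) and (5) therefore give
$$\Phi(X,b)\le(\Lambda-1)\sum_eb_e\big(s_X(e)+\zeta\rho_u\rho_v\big)\qquad\text{for all }b\ge0 .$$
By the minimax theorem, a single $Y\in\mathcal Y(X)$ satisfies
$$s_Y(e)-s_X(e)\le(\Lambda-1)\big(s_X(e)+\zeta\rho_u\rho_v\big)$$
for all $e$. Since $\zeta\le\exp(-k^{1/8})$, the result follows. □

Applying the theorem to $X(x)$ gives a coordinatewise comparison of the two relaxations.

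**Corollary 1.** *Assume (2), and let $\xi=\exp(-k^{1/8})$. For every $x\in P_k$ there is a $y\in P_{\rm sd}$ such that, for all pairs,*
$$\tfrac12x_{uv}\le y_{uv}\le\Lambda(x_{uv}+\xi),\qquad\tfrac12(1-x_{uv})\le1-y_{uv}\le\Lambda(1-x_{uv}+\xi).$$

### 3.2. Metrics

For distances, the additive error can be removed.

**Theorem 2.** *Assume (2). Let $(M,d)$ be a metric space with at most $n$ points, in which every subset of at most $k$ points is Euclidean. Then $d$ embeds with distortion $O(\sqrt{h\ln2h})$, where the implied constant is absolute.*

The proof combines Theorem 1 with standard devices for separating scales. We use two classical facts.

- A Lipschitz map from a subset of at most $n$ points of a metric space into Hilbert space extends to the whole space, with its Lipschitz constant multiplied by $O(\sqrt{\ln n})$ (Johnson and Lindenstrauss, 1984).
- For $R>0$, there is a map $g_R$ from Hilbert space to a sphere of radius $R$ in Hilbert space such that $\langle g_R(a),g_R(a')\rangle=R^2\exp(-\|a-a'\|^2/2R^2)$ (Schoenberg, 1938). It satisfies
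$$\tfrac12\min\{\|a-a'\|,R\}\le\|g_R(a)-g_R(a')\|\le\|a-a'\|.$$

**Proof:** Every metric on at most $n$ points embeds with distortion at most $n$, so we may assume that $n$ is sufficiently large. Put $D:=\sqrt{6\Lambda}\le n$.

*Step one: subsets with aspect ratio at most $\exp((\ln n)^4)$.* Choose a point $o$ of the subset and put
$$X_{uv}:=\tfrac12\big(d(o,u)^2+d(o,v)^2-d(u,v)^2\big).$$
This matrix is $(k-1)$-local. If $e$ is the pair $u,v$ with positive sign, then
$$d(u,v)^2=(\rho_u-\rho_v)^2+2s_X(e).$$
Let $Y$ be given by Theorem 1. Vectors with Gram matrix $Y$ have squared distances $(\rho_u-\rho_v)^2+2s_Y(e)$. The bound on the aspect ratio ensures that $\exp(-k^{1/8})\rho_u\rho_v\le d(u,v)^2$. These squared distances thus lie between $\frac12d(u,v)^2$ and $3\Lambda d(u,v)^2$, and the subset embeds with distortion $D$.

*Step two: one range of scales.* Put $\ell:=\lceil\ln n\rceil$. For $j\in\mathbb Z$, let $r_j:=n^j$ and $R_j:=n^{j+\ell^2}$. Let $M_j$ be a maximal subset of $M$ whose pairwise distances are at least $r_j$. Join two points of $M_j$ if their distance is at most $R_j$. Each connected component has aspect ratio at most $n^{\ell^2+1}$, so step one applies to it.

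Embed each component, compose with $g_{R_j}$, and place different components in orthogonal subspaces. This gives a map $F_j$ on $M_j$, with values of norm $R_j$, such that
$$\tfrac12\min\{d(u,v),R_j\}\le\|F_j(u)-F_j(v)\|\le2D\,d(u,v). \tag{8}$$

Let $d_j$ be the shortest-path pseudometric on $M$ obtained after replacing every distance below $r_j/(2n)$ by zero. Then $d-r_j/2\le d_j\le d$. Hence $F_j$ is $4D$-Lipschitz on $(M_j,d_j)$. Extend it to a $4D\ell$-Lipschitz map on $(M,d_j)$, and project its values onto the ball of radius $R_j$.

*Step three: all scales.* Fix distinct $u,v\in M$. Write $d=d(u,v)$ and $\Delta_j=\|F_j(u)-F_j(v)\|$. There are four kinds of index.

- If $r_j>2nd$, then $\Delta_j=0$.
- At most five indices satisfy $d/n^3<r_j\le2nd$. For these, $\Delta_j\le4D\ell d$.
- Either $\ell^2-3$ or $\ell^2-2$ indices satisfy both $r_j\le d/n^3$ and $R_j\ge d$. Replacing $u$ and $v$ by their nearest points in $M_j$ changes $d$ by at most $2r_j$, and changes $\Delta_j$ by at most $8D\ell r_j\le d/100$. So (8) gives $d/3\le\Delta_j\le3Dd$.
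- The indices with $R_j<d$ together satisfy $\sum\Delta_j^2\le\sum4R_j^2\le8d^2$.

Translate each $F_j$ so that it vanishes at a fixed point of $M$, and put $F:=\ell^{-1}\bigoplus_jF_j$. Then
$$d^2/10\le\|F(u)-F(v)\|^2\le100D^2d^2.\qquad\square$$

### 3.3. Valid inequalities

Let $a,b\ge0$ be vectors indexed by pairs. We call $ax\le bx$ a *spectral inequality* if
$$\sum a_{uv}(f_u-f_v)^2\le\sum b_{uv}(f_u-f_v)^2\qquad\text{for all }f\in\mathbb R^V. \tag{9}$$
These are exactly the homogeneous inequalities valid for $P_{\rm sd}$. Indeed, (9) extends to vector-valued $f$ by summing over coordinates, and each point of $P_{\rm sd}$ is a vector of squared Euclidean distances. For the converse, use the psd matrices with entries $\cos(t(f_u-f_v))$ and let $t\to0$.

**Theorem 3.** *There is an absolute constant $C$ such that, under (2), if $ax\le bx$ is any spectral inequality, then $ax\le C\,h\ln(2h)\,bx$ is valid for $P_k$.*

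**Proof:** Let $x\in P_k$. Cut vectors are vectors of squared Euclidean distances, and so are their convex combinations. Hence $\sqrt{x_{uv}}$ is a pseudometric which is Euclidean on every $k$ vertices. Identify points at distance zero and apply Theorem 2. We obtain a map $F$ with
$$x_{uv}\le\|F(u)-F(v)\|^2\le C\,h\ln(2h)\,x_{uv}. \tag{10}$$
Now apply (9) to each coordinate of $F$. □

## 4. Analysis of particular problems

### 4.1. The sparsest cut problem

Given capacities $b\ge0$ and demands $a\ge0$ with $a\neq 0$, the *sparsest cut problem* is to minimize $bx/ax$ over cut vectors with $ax>0$. Minimizing over $P_k$ instead is a linear-fractional program, which reduces to a linear program of essentially the same size. By Theorem 3, its value is within a factor $O(h\ln2h)$ of, or better than, the best bound obtainable from (9).

An important case is graph expansion. Let $\operatorname{vol}(S)$ be the sum of the weighted degrees in $S$, and let $\lambda_2$ be the second smallest eigenvalue of the normalized Laplacian. The variational characterization of $\lambda_2$ is precisely (9), with $a_{uv}=\lambda_2\operatorname{vol}(u)\operatorname{vol}(v)/\operatorname{vol}(V)$.

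**Corollary 2.** *Assume (2). For every graph with edge weights $b\ge0$ and no isolated vertices, the following is valid for $P_k$:*
$$bx\ \ge\ \frac{\lambda_2}{C\,h\ln2h}\sum_{\{u,v\}}\frac{\operatorname{vol}(u)\operatorname{vol}(v)}{\operatorname{vol}(V)}\,x_{uv}.$$

For $k=\lceil n^\varepsilon\rceil$, this answers the third open problem of Hopkins et al. (2020).

To compare with the integer optimum, we use a result of Chang et al. (2024), which builds on Arora et al. (2009). They treat metrics that embed quasisymmetrically in Hilbert space. We need the following special case: *if $d$ is an $n$-point metric and $\sqrt d$ embeds with distortion $D$, then $d$ embeds with distortion at most $c(D)\sqrt{\ln n}$, where $c(D)$ depends only on $D$.*

**Corollary 3.** *Fix $0<\varepsilon\le1$ and let $k=\lceil n^\varepsilon\rceil$. The integrality gap of $P_k$ for the sparsest cut problem with arbitrary demands is $O_\varepsilon(\sqrt{\ln n})$.*

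**Proof:** We may assume that $n$ is large enough for (2) to hold. Any $x\in P_k$ is a pseudometric, and by (10) its square root embeds with distortion $O_\varepsilon(1)$. So $x$ itself embeds with distortion $O_\varepsilon(\sqrt{\ln n})$. A finite Euclidean metric is a non-negative combination of cut vectors. One of these cuts has ratio at most $O_\varepsilon(\sqrt{\ln n})\,bx/ax$. □

The gap of the triangle relaxation is $\Theta(\ln n)$ (see Linial et al., 1995). We know of no earlier $o(\ln n)$ bound for $n^\varepsilon$ levels of the Sherali–Adams hierarchy with $\varepsilon<1$.

### 4.2. The max-cut problem

Let $w$ be a vector of edge weights of arbitrary sign. Define the *deficit* of $x$ by
$$\operatorname{def}(x):=\sum_{w_{uv}>0}w_{uv}(1-x_{uv})+\sum_{w_{uv}<0}|w_{uv}|\,x_{uv}. \tag{11}$$
Maximizing $wx$ is equivalent to minimizing the deficit. When $w\ge0$, the deficit is the weight left uncut. For this objective, Lemma 1 and semidefinite duality give a sharper bound than Corollary 1, without condition (2).

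**Theorem 4.** *For all $4\le k\le n$ and all $w$,*
$$\min_{y\in P_{\rm sd}}\operatorname{def}(y)\ \le\ 17h\min_{x\in P_k}\operatorname{def}(x).$$

**Proof:** Give each edge with $w_e\neq0$ the conductance $c_e=|w_e|$ and the sign $\sigma_e=-\operatorname{sign}(w_e)$. With $Q$ as in (1), we have $\langle Q,X(x)\rangle=4\operatorname{def}(x)$. Let $\delta$ be the minimum deficit over $P_{\rm sd}$. We may assume that $\delta>0$.

A connected component on which $Q$ is singular has a cut of deficit zero. Deleting it leaves $\delta$ unchanged and does not increase $\operatorname{def}(x)$. So we may assume that $Q$ is positive definite.

Let $Y$ be an optimal psd matrix. By strong duality, there is a diagonal matrix $B_0\preceq Q$ with trace $4\delta$ and $(Q-B_0)Y=0$. Its diagonal entries are
$$(QY)_{uu}=\sum_{e\ni u}c_e(1-\sigma_eY_{uv})\ge0.$$
For small $\xi>0$, the matrix $B=(B_0+\xi I)/2$ has positive diagonal and satisfies $B\preceq Q$. Scale $w$ and $B$ together so that $B$ has trace 1. Then $\delta\le\frac12$.

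Let $x\in P_k$ have deficit $\eta$. Consider the signed walk with $\operatorname{diag}(\beta)=B$, and take $K=X(x)$. By (1), the eigenvalues of $S_t$ lie in $[0,\exp(-t)]$. The Cauchy–Schwarz inequality gives
$$\gamma(t)\le(\operatorname{tr}S_t^2)^{1/2}\le\sqrt n\exp(-t). \tag{12}$$

For all signs $\sigma,\sigma'$, the triangle inequalities give
$$1-\sigma\sigma'K_{uz}\le(1-\sigma K_{uv})+(1-\sigma'K_{vz}).$$
The walk crosses $e$ an expected $2tc_e$ times by time $t$. Summing along its trajectory, we get $1-\gamma(t)\le4\eta t$. In view of (12), $\eta>0$. Put $t_0=1/(8\eta)$, so that $\gamma(t_0)\ge\frac12$.

We claim that $\gamma(Jt_0)\ge2\cdot4^{-J}$ whenever $J$ is a power of two with $4^J\le k$. This holds for $J=1$. If it holds for $J/2$, then Lemma 1 gives
$$\gamma(Jt_0)\ge4\cdot4^{-J}-\frac1{k-2}\ge2\cdot4^{-J}.$$

The largest such $J$ exceeds $\ln k/(2\ln4)$. For this $J$, (12) yields $2/k\le\sqrt n\exp(-Jt_0)$, and so $J/(8\eta)\le\frac32\ln n$. Thus $\eta\ge1/(34h)\ge\delta/(17h)$. □

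**Corollary 4.** *Let $4\le k\le n$ and $\sum|w_{uv}|=1$. If some point of $P_k$ has deficit $\eta$, then some cut has deficit at most $\sqrt{17h\eta}$.*

**Proof:** Round an optimal psd matrix $Y$ with a random hyperplane, as in Goemans and Williamson (1995). The edge $e$ contributes to the deficit with probability
$$\frac{\arccos(\sigma_eY_{uv})}{\pi}\le\sqrt{\frac{1-\sigma_eY_{uv}}2}.$$
Now use the concavity of the square root and Theorem 4. □

For $w\ge0$ and $k\ge n^\varepsilon$, a linear programming bound of $1-\eta$ thus guarantees a cut of weight $1-O(\sqrt{\eta/\varepsilon})$. This answers the first part of the second open problem of Hopkins et al. (2020). For disjunctions with polynomially many terms, Theorem 4 gives the factor $O(\ln n/\ln\ln n)$.

### 4.3. The clique partitioning problem

Here $x_{uv}=1$ means that $u$ and $v$ lie in the same class of a partition, and one again minimizes (11). The disjunctions over the partitions of $k$ vertices imply that each restriction of $x$ to $k$ vertices is a convex combination of partition vectors.

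**Corollary 5.** *Assume (2) and $\sum|w_{uv}|=1$. If a point with this property has deficit at most $\eta$, where $0<\eta\le\frac12$, then some partition has deficit $O\big(\sqrt{\eta h\ln2h}\,\ln(1/\eta)\big)$.*

**Proof:** The pseudometric $\sqrt{1-x_{uv}}$ is Euclidean on every $k$ vertices. Embed it by Theorem 2 and compose with $g_1$ to obtain unit vectors. A random hyperplane separates $u$ from $v$ with probability $O(\sqrt{(1-x_{uv})h\ln2h})$. If $x_{uv}\le\frac12$, the inner product is at most $\exp(-1/4)$, so this probability is at least $\frac15$.

Partition the vertices using $p=\lceil5\ln(1/\eta)\rceil$ independent hyperplanes. In expectation, the positive edges contribute $O(p\sqrt{\eta h\ln2h})$. The negative edges with $x_{uv}>\frac12$ have total absolute weight at most $2\eta$. The other negative edges contribute at most $(4/5)^p\le\eta$. □

This rounding follows Charikar et al. (2005), who applied it to a semidefinite relaxation.

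## 5. Lower bounds and other techniques

The next result shows that the factor $h$ cannot be avoided. The construction is essentially that of Charikar et al. (2009, 2010). We include a short proof of the form needed here.

**Theorem 5.** *For infinitely many $n$, and all $k$ with $\ln n\le k\le n$, the factors in Theorems 3 and 4 cannot be smaller than $\Omega(h)$, and the distortion in Theorem 2 cannot be smaller than $\Omega(\sqrt h)$.*

**Proof:** Lubotzky et al. (1988) construct arbitrarily large 6-regular graphs of girth at least $\frac23\log_5n$, in which every adjacency eigenvalue except the largest has absolute value at most $2\sqrt5$. Take such a graph, and put $L=\lfloor(\ln n)/6\rfloor$ and $p=k^{-9/L}$. Any two vertices are joined by at most one path of length at most $L$.

Fix a sign $\sigma$. If $u$ and $v$ are at distance $j\le L$, put $X^\circ_{uv}=(\sigma p)^j$. Otherwise put $X^\circ_{uv}=0$. Define $x$ by
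$$X(x)=(1-1/k)X^\circ+I/k.$$

We claim that $x\in P_k$. Let $|S|=k$, and form the subgraph consisting of $S$ and all paths of length at most $L$ between its vertices. It has at most $k^2L$ vertices. Retain each of its edges independently with probability $p$. A path of length $L$ is determined by its ends, so the probability that some such path survives is at most $k^4L^2p^L\le k^{-3}$.

If none survives, the retained edges form a forest. In that case choose $f_u\in\{-1,1\}$ so that $f_uf_v=\sigma$ on retained edges, with an independent uniform sign for each tree. Two vertices of $S$ lie in the same tree exactly when a path of length at most $L$ between them is retained. In the exceptional case choose $f$ arbitrarily. On $S$, each entry of $\mathbb E[ff^T]$ is then within $2k^{-3}$ of the corresponding entry of $X^\circ$. Therefore, on $S$,
$$X(x)=(1-1/k)\,\mathbb E[ff^T]+(I+R)/k,$$
where $R$ has zero diagonal and $\sum_{\{u,v\}}|R_{uv}|\le1$.

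The matrix $I+R$ also comes from a distribution on cuts. With probability $|R_{uv}|$, choose uniform signs subject to $f_uf_v=\operatorname{sign}(R_{uv})$. With the remaining probability, choose uniform signs without restriction. This proves the claim.

On each edge of the graph,
$$1-\sigma X(x)_{uv}\le(1-p)+1/k=O(1/h).$$

*Case one: $\sigma=-1$.* With unit weights on the edges, $\operatorname{def}(x)=O(n/h)$. By the eigenvalue bound, every point of $P_{\rm sd}$ has deficit at least $(6-2\sqrt5)n/4$.

*Case two: $\sigma=1$.* The inequality
$$\frac{6-2\sqrt5}{n}\sum_{\text{pairs}}x_{uv}\le\sum_{\text{edges}}x_{uv}$$
is spectral. At our point, its right side is $O(n/h)$. Its left side is $\Omega(n)$, since almost all pairs are at distance more than $L$ and have $x_{uv}=\frac12$. The same inequality shows that the metric $\sqrt x$ requires distortion $\Omega(\sqrt h)$. □

The study of local versus global embeddability was begun by Arora et al. (2012). Charikar et al. (2010) proved the upper bound $O(\ln(n/k))$ mentioned in Section 1. For $\ell_1$, they showed it to be tight if the small subsets are only assumed to embed with a fixed distortion greater than 1. In the isometric case, which is the one arising from cutting planes, their bounds for $k=n^\varepsilon$ range from a constant to $\ln n$. Theorem 2 shows that the constant is correct for Euclidean metrics. Exactness enters our proof through Lemma 1 and the Schur complement.

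Several ingredients of Theorem 1 have precedents. Eliminating a vertex that is correlated with many others is the idea behind the rounding methods of Barak et al. (2011) and Guruswami and Sinop (2011). Splitting an instance when a random walk spreads slowly is central to Arora et al. (2015). Hopkins et al. (2020) combine these ideas with a version of Lemma 1.

The splitting in Arora et al. (2015) and Hopkins et al. (2020) discards a fraction of the edges, and so gives no multiplicative control of individual pairs. Lemma 2 instead splits smoothly, in the manner of the IMS localization formula of spectral theory, and charges the cost to entropy. It is this step, applied to extremal weights, that handles all pairs and all spectral inequalities at once.

Our results are consistent with the known limits on approximating semidefinite constraints. Braun et al. (2015) and Blekherman et al. (2022) measure error by dilation and by matrix norms, respectively, whereas Theorem 1 compares the quantities $s_X(e)$. The linear lower bound of Schoenebeck et al. (2007) on the number of lift-and-project rounds for max-cut starts from a sparser formulation than $P$.

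## 6. Discussion and conclusions

Letchford (2001) accounted for the strength of disjunctive cuts one family of facets at a time. For cut problems we have obtained a general statement. For fixed $\varepsilon$, disjunctions on $n^\varepsilon$ vertices imply every spectral inequality up to a constant factor. Inequalities on $n^{o(1)}$ vertices do not.

The result has limitations. In the constant-factor range the linear programs have superpolynomial size, so they are not a practical replacement for semidefinite programming. The max-cut comparison concerns the deficit, and does not give the ratio $0.878$ for the cut itself. Also, Theorem 5 is proved for $P_k$ only, and stronger lift-and-project relaxations may have a better dependence on $h$.

Three questions remain. The first is whether the term $\ln2h$ can be removed from Theorems 2 and 3. The second is what happens below the range (2), whose exponent we have not optimized. The third is whether Corollary 3 can be improved to $o(\sqrt{\ln n})$.
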